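# A Short Proof that the Convex Information Bottleneck Lagrangian Explores the IB Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) curve records how much information $I(T;Y)$ a representation $T$ of $X$ can carry about $Y$ when $I(X;T)\le r$. Rodríguez Gálvez, Thobaben and Skoglund showed that maximizing $I(T;Y)-\beta\,u(I(X;T))$, with $u$ increasing and strictly convex, recovers this curve: each point of positive slope has a unique multiplier, and this multiplier strictly decreases along the curve. In this paper, we (i) prove their theorem with one coin toss and one chain of inequalities, without Lagrangian duality or any previously known property of the IB curve; (ii) use the same chain to find all the multipliers at corners, at endpoints and for non-differentiable $u$; and (iii) show that uniqueness requires the differentiability which the original proof tacitly assumes.

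## 1 Introduction

Consider dependent random variables $X$ and $Y$ with values in standard Borel spaces. The information bottleneck (Tishby et al., 2000) looks for a compressed representation $T$ of $X$ that remains informative about $Y$.

We write $\Delta$ for the class of random variables $T$ generated from $X$ by an encoder $p_{T|X}$, so that $Y\leftrightarrow X\leftrightarrow T$. The alphabet of $T$ is unrestricted. We leave out representations with $I(X;T)=\infty$, since they violate every constraint below and would score $-\infty$ under every positive multiplier. We say that $T$ *sits at* the point $(I(X;T),I(T;Y))$.

**Definition 1 (IB functional and IB curve).** *For $r\ge 0$, let*

$$F(r)=\sup\{I(T;Y):\ T\in\Delta,\ I(X;T)\le r\}.\tag{1}$$

*The IB curve consists of the points at which the solutions of these problems sit.*

The data processing inequality gives $0\le F(r)\le r$. If $T$ solves (1) at level $r_0$ and $I(X;T)=r$, then $F$ equals $I(T;Y)$ on all of $[r,r_0]$. Hence every point of the curve has the form $(r,F(r))$, and $F'(r_0)>0$ forces $r=r_0$.

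The curve is commonly traced by maximizing $I(T;Y)-\beta I(X;T)$ for varying $\beta$. Kolchinsky et al. (2019) observed that this cannot separate the points of a linear piece of the curve, and that such pieces occur when $Y$ is a function of $X$. Their remedy was to square the compression term. Rodríguez Gálvez et al. (2020) then replaced the square by a general convex function.

**Definition 2 (Convex IB Lagrangian).** *For an increasing, strictly convex $u:[0,\infty)\to\mathbb R$ and a multiplier $\beta\ge0$, let*

$$\mathcal L_u(T;\beta)=I(T;Y)-\beta\,u(I(X;T)).$$

*We say that $\beta$ achieves a point if some maximizer of $\mathcal L_u(\cdot\,;\beta)$ over $\Delta$ sits there.*

Their main result (Theorem 2 of Rodríguez Gálvez et al., 2020) is that each point of the IB curve with positive slope is achieved by a unique multiplier, which is strictly decreasing in $I(X;T)$. We make three contributions:

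1. We give a short, self-contained proof of this theorem. It uses the chain rule, the tangent inequality for $u$, and the fact that a derivative vanishes at an interior maximum.
2. We determine the multipliers of every point of the curve, with no differentiability assumption.
3. We show that uniqueness can fail at a corner of $F$, at a corner of $u$, and at the origin.

Section 2 reviews the earlier arguments and credits the ideas we borrow. Section 3 states the results, Section 4 tests their hypotheses on an example, and Section 5 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B proves the extension.

## 2 The IB curve in earlier proofs

### 2.1 Overview of the known arguments

The proof of Rodríguez Gálvez et al. (2020, Appendix C) has four stages:

- It applies $u$ to the constraint and proves Lagrangian sufficiency with a slack variable.
- It obtains a multiplier from an existence theorem of convex programming, using convexity of $I(X;T)$ and concavity of $I(T;Y)$ in $T$.
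- It identifies the multiplier by differentiating with respect to $T$ and integrating over $\Delta$.
- It derives monotonicity from a lemma of Gilad-Bachrach et al. (2003) on the slope of the curve.

The shortest earlier argument we know of, and the closest to ours, is that of Kolchinsky et al. (2019, Section 4). It is written for $u(s)=s^2$ and adapts to other differentiable $u$. It reduces the problem to maximizing $F(r)-\beta r^2$ and then studies $F'(r)/(2r)$ along the curve. For this it imports two results: that $F$ is concave, and that the constraint in (1) may be replaced by an equality over the increasing part of the curve (Theorem 2.5 of Witsenhausen and Wyner, 1975). Corners are set aside in a footnote, which suggests treating them with superderivatives.

We import neither result and never compare slopes at different points. Instead, we compare the target representation directly with an arbitrary competitor by tossing a coin between them. This gives the single tangent bound that is needed, and monotonicity follows by letting two targets compete with each other. The complete proof is about as long as the part of that argument which comes after its imported theorems.

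### 2.2 Which ideas do we borrow?

The individual devices are classical. Tossing a coin between two encoders is *time sharing*, the usual reason why the region of achievable points is convex (Witsenhausen and Wyner, 1975; see also Section II of Asoodeh and Calmon, 2020). Letting the bias of the coin tend to zero is the standard derivation of a first-order optimality condition.

The comparison of two maximizers under each other's multipliers goes back at least to Everett (1963), and Domb (2026, Appendix D) uses it for the ordinary IB Lagrangian. Convex transformations of the objectives are studied in multi-objective optimization by Li (1996) and by Neussel and Stein (2026). The formula for the multiplier is due to Kolchinsky et al. (2019) for the square and to Rodríguez Gálvez et al. (2020) in general.

## 3 The Convex IB Lagrangian

### 3.1 Exploring the IB curve

Let $u'$ denote the right derivative of $u$. The difference quotients of a strictly convex function are strictly increasing, so $u'$ exists and

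$$u'(r)(s-r)<u(s)-u(r)\qquad\text{for all } s\ne r.\tag{2}$$

Taking $s=0$ shows that $u'(r)>0$ for $r>0$. By $F'(r)$ we mean the ordinary two-sided derivative, so its existence includes $r>0$.

**Theorem 1 (Convex IB Lagrangians; Rodríguez Gálvez et al., 2020).** *Let $u$ be increasing and strictly convex. For each point $(r,F(r))$ of the IB curve with $F'(r)>0$, put*

$$\beta_u(r)=\frac{F'(r)}{u'(r)}.$$

1. *The maximizers of $\mathcal L_u(\cdot\,;\beta_u(r))$ are exactly the representations that sit at $(r,F(r))$.*
2. *If $u$ is differentiable at $r$, no other multiplier achieves this point.*
3. *Over such points, $\beta_u(r)$ is strictly decreasing in $r$.*

Appendix A gives the proof. The original statement does not mention differentiability of $u$, but its proof assumes it, and item 2 is false without it (Section 4). Thus nothing is lost by making it explicit.

**Remark 1.** Conversely, every maximizer $T$ of $\mathcal L_u(\cdot\,;\beta)$ sits on the IB curve (Everett, 1963). A competitor $S$ with $I(X;S)\le I(X;T)$ pays no larger penalty, so it must have $I(S;Y)\le I(T;Y)$.

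**Remark 2.** In our proof the outcome of the coin is part of the representation. This matters because $I(T;Y)$ is not concave under ordinary mixtures of encoders. If $X=Y$ is a fair bit, then $T=X$ and $T=1-X$ each carry one bit about $Y$, while the average of their encoders carries none. So the concavity in $T$ invoked in the original proof fails under its usual reading. The present proof does not use it.

### 3.2 Reaching corners and endpoints

The same argument works with one-sided derivatives, which we mark with the subscripts $-$ and $+$. It then covers the rest of the curve.

**Proposition 1 (Multipliers of an arbitrary point).** *Let $u$ be increasing and strictly convex.*

1. *A point $(r,F(r))$ of the IB curve with $r>0$ is achieved exactly by the multipliers in the non-empty interval*
$$\left[\frac{F'_+(r)}{u'_+(r)},\ \frac{F'_-(r)}{u'_-(r)}\right].$$
*The origin is achieved exactly by the multipliers with $F'_+(0)\le\beta\,u'_+(0)$.*
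2. *A positive multiplier achieves at most one point. If $\beta_1>0$ and $\beta_2$ achieve points with $r_1<r_2$, respectively, then $\beta_2<\beta_1$.*

We prove this in Appendix B. Theorem 1 does not depend on it.

## 4 A supporting example

Let $X=(X_1,X_2)$ consist of two independent fair bits. Let $Y$ be a copy of $X$ whose second bit is erased with probability $1/2$, independently of $X$. For any $T\in\Delta$, the erasure event is determined by $Y$ and independent of $(X,T)$. Therefore

$$I(T;Y)=\tfrac12 I(X;T)+\tfrac12 I(X_1;T),$$

and, in bits,

$$F(r)=\tfrac12\min\{r,2\}+\tfrac12\min\{r,1\}.$$

The upper bound follows from $I(X;T)\le2$ and $I(X_1;T)\le\min\{I(X;T),1\}$. It is attained at $(0,0)$, $(1,1)$ and $(2,3/2)$ by a constant, by $X_1$ and by $X$. The coin toss of Appendix A attains it in between.

For $u(s)=s^2$, Theorem 1 gives $\beta_u(r)=1/(2r)$ on $(0,1)$ and $\beta_u(r)=1/(4r)$ on $(1,2)$. Proposition 1 shows what happens outside the hypotheses of the theorem:

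- **A corner of $F$.** For $u(s)=s^2$, every $\beta\in[1/4,1/2]$ achieves $(1,1)$.
- **A corner of $u$.** The function $u(s)=s^2+\max\{s-1/2,0\}$ is increasing and strictly convex. Every $\beta\in[1/2,1]$ achieves $(1/2,1/2)$, although $F'(1/2)=1$.
- **The origin.** Here $F'_+(0)=1$. No multiplier achieves the origin for $u(s)=s^2$, while every $\beta\ge1$ does for $u(s)=e^s$.

## 5 Conclusion

The convex IB Lagrangian explores the IB curve because two tangent inequalities point in opposite directions. A coin toss places every representation on or below the tangent of $F$ at the target, while $u$ lies strictly above its own tangent away from the target. The multiplier $F'(r)/u'(r)$ matches the two slopes, and so singles out that point. With one-sided tangents, the same comparison gives all the multipliers of every point of the curve.

## References

- S. Asoodeh and F. P. Calmon. Bottleneck problems: Information and estimation-theoretic view. arXiv:2011.06208, 2020.
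- Y. Domb. Why self-supervised encoders want to be normal. arXiv:2604.27743, 2026.
- H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.
- R. Gilad-Bachrach, A. Navot and N. Tishby. An information theoretic tradeoff between complexity and accuracy. In *Learning Theory and Kernel Machines*, Springer, 2003.
- A. Kolchinsky, B. D. Tracey and S. Van Kuyk. Caveats for information bottleneck in deterministic scenarios. In *ICLR*, 2019. arXiv:1808.07593.
- D. Li. Convexification of a noninferior frontier. *Journal of Optimization Theory and Applications*, 88, 1996. doi:10.1007/BF02192028.
- F. Neussel and O. Stein. On supportedness-promoting image space transformations in multiobjective optimization. *Optimization*, 2026. doi:10.1080/02331934.2026.2680422.
- B. Rodríguez Gálvez, R. Thobaben and M. Skoglund. The convex information bottleneck Lagrangian. *Entropy*, 22(1):98, 2020. arXiv:1911.11000.
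- N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.
- H. S. Witsenhausen and A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Transactions on Information Theory*, 21(5):493–501, 1975.

## A Proof of Theorem 1

*Proof.* Let $T^*$ sit at $(r,F(r))$, and write $\beta=\beta_u(r)>0$.

**1.** Take any $T\in\Delta$ and put $s=I(X;T)$. Toss a coin $B\sim\mathrm{Bernoulli}(\epsilon)$ independently of $(X,Y)$. Generate $Z$ from $X$ with the encoder of $T$ if $B=1$, and with that of $T^*$ if $B=0$. Then $T_\epsilon=(B,Z)$ belongs to $\Delta$, and the chain rule gives

$$\begin{aligned}
I(X;T_\epsilon)&=I(X;Z\mid B)=r+\epsilon\,(s-r),\\
I(T_\epsilon;Y)&=I(Z;Y\mid B)=F(r)+\epsilon\,\big(I(T;Y)-F(r)\big).
\end{aligned}$$

By definition, $I(T_\epsilon;Y)\le F(I(X;T_\epsilon))$. Subtract $F(r)$, divide by $\epsilon$ and let $\epsilon\downarrow0$. Together with (2), this yields

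$$I(T;Y)-F(r)\ \le\ F'(r)(s-r)\ =\ \beta\,u'(r)(s-r)\ \le\ \beta\,\big(u(s)-u(r)\big).\tag{3}$$

That is, $\mathcal L_u(T;\beta)\le\mathcal L_u(T^*;\beta)$. The last inequality in (3) is strict unless $s=r$, so $T$ ties with $T^*$ exactly when it sits at $(r,F(r))$.

**2.** Suppose $\gamma\ge0$ achieves the point. For any $s\ge0$, every $T$ with $I(X;T)\le s$ satisfies

$$I(T;Y)-\gamma u(s)\ \le\ \mathcal L_u(T;\gamma)\ \le\ F(r)-\gamma u(r).$$

Taking the supremum over such $T$ shows that $F-\gamma u$ is maximal at $r>0$. Its derivative vanishes there, so $\gamma=F'(r)/u'(r)$.

**3.** Take two such points with $r_1<r_2$. By item 1, each strictly beats the other under its own multiplier, which reads

$$\beta_u(r_2)\ <\ \frac{F(r_2)-F(r_1)}{u(r_2)-u(r_1)}\ <\ \beta_u(r_1).\qquad\blacksquare$$

## B Proof of Proposition 1

*Proof.* We first check that the interval is well defined. Tossing the coin of Appendix A between any $T_0,T_1$ with $I(X;T_i)\le s_i$ gives

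$$F\big((1-\epsilon)s_0+\epsilon s_1\big)\ge(1-\epsilon)I(T_0;Y)+\epsilon I(T_1;Y).$$

Taking suprema shows that $F$ is concave. Since $F$ is also non-decreasing with $0\le F(s)\le s$, its one-sided derivatives exist and lie in $[0,1]$. Inequality (2) holds for $u'_-$ as well. Hence, for $r>0$, we have $0<u'_-(r)\le u'_+(r)$ and $0\le F'_+(r)\le F'_-(r)$, so the interval is non-empty.

**1.** The stated condition on $\beta$ says that $F'_+(r)\le\beta u'_+(r)$ and, if $r>0$, that $F'_-(r)\ge\beta u'_-(r)$.

If $\beta$ achieves the point, then $F-\beta u$ is maximal at $r$, as in step 2 of Appendix A. The signs of its one-sided derivatives give the condition.

Conversely, assume the condition and take $T\in\Delta$ with $s=I(X;T)$. If $s\neq r$, let $\pm$ be the sign of $s-r$. The limit in step 1 of Appendix A is one-sided, and it gives

$$I(T;Y)-F(r)\ \le\ F'_\pm(r)(s-r)\ \le\ \beta\,u'_\pm(r)(s-r)\ \le\ \beta\,\big(u(s)-u(r)\big).\tag{4}$$

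If $s=r$, then $I(T;Y)\le F(r)$ by definition. In both cases $\mathcal L_u(T;\beta)\le F(r)-\beta u(r)$, so $\beta$ achieves the point.

**2.** By Remark 1, every achieved point lies on the curve, so (4) applies to it. For $\beta>0$ the last inequality in (4) is strict, and hence all maximizers sit at that point. Comparing the points at $r_1<r_2$ under each of the two multipliers now gives

$$\beta_2\ \le\ \frac{F(r_2)-F(r_1)}{u(r_2)-u(r_1)}\ <\ \beta_1.\qquad\blacksquare$$
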